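# Multi-parameter regularization – saturation results for several data sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with one data set saturates at the order $\delta^{2/3}$. We determine what replaces this order when $l$ data sets enter the functional, each with its own weight. We work in Hilbert spaces with a squared norm penalty and with forward operators whose derivatives are compact and Lipschitz continuous. If the singular values satisfy a doubling condition and the initial guess is not the solution, no parameter choice has a worst case error of smaller order than $\delta^{2l/(2l+1)}$, and this exponent cannot be lowered. For singular values of order $n^{-a_j}$ the barrier is $\delta^{\kappa/(\kappa+1)}$, where $\kappa$ is obtained from $a_1,\dots,a_l$ by an explicit recursion and exceeds $2$ unless all $a_j$ agree. The barrier is attained, under a source and a smallness condition, if the normal operators are linked to a common Hilbert scale and do not cancel each other. For linear problems of this kind a one-dimensional search matches the worst case error of the best choice of all $l$ weights, up to a constant factor and the smallest noise level, whereas the multi-parameter discrepancy principle saturates at $\delta^{1/2}$.

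**MSC2020 classification scheme numbers:** 47J06, 47A52, 65J20

**Keywords:** Ill-posed problem, multi-parameter regularization, saturation, convergence rates, degree of ill-posedness, balancing principle

## 1 Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_l$ be real Hilbert spaces and let $F_j:\mathcal D\subseteq\mathcal X\to\mathcal Y_j$ be (nonlinear) operators. An element $x^\dagger\in\mathcal D$ is to be recovered from $l$ measurements

$$y_j^\delta=F_j(x^\dagger)+\xi_j,\qquad \|\xi_j\|\le\delta_j,\quad 1\le j\le l, \tag{1}$$

with a vector $\underline\delta=(\delta_1,\dots,\delta_l)$ of positive noise levels. Hein [7], following [8], analyzes two methods for this problem. With the penalty $\|x-x^*\|^2$ they read

$$T_\lambda(x):=\|x-x^*\|^2+\sum_{j=1}^l\lambda_j\|F_j(x)-y_j^\delta\|^2\to\min,\qquad x\in\mathcal D, \tag{2}$$

with weights $\lambda\in[0,\infty)^l$, and

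$$\|x-x^*\|^2\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad \|F_j(x)-y_j^\delta\|\le\tau\delta_j,\quad 1\le j\le l. \tag{3}$$

We allow any fixed $\tau\ge1$, while $\tau=1$ in [7]. Through its Lagrange multipliers, (3) acts as a discrepancy principle for (2). For a common noise level $\delta$, the results of [7] give the error $\mathcal O(\delta^{1/2})$ for both methods. That paper closes with the expectation that free weights yield better solutions than weights in a fixed ratio.

We ask how much better they can be: *at which order does (2) saturate?* To include every a priori and a posteriori rule, we study

$$E(\underline\delta):=\sup_{\|\xi_j\|\le\delta_j}\ \inf\big\{\|x-x^\dagger\|:\ x\text{ minimizes }T_\lambda\text{ for some }\lambda\in[0,\infty)^l\big\}. \tag{4}$$

We write $E(\delta)$ if all $\delta_j=\delta$. For $l=1$ and a compact linear operator of infinite rank, the answer is $\delta^{2/3}$, see [4], [2, Chapter 5] and [17]. The same rate for nonlinear problems is due to Neubauer [16]. Weights in a fixed ratio lead back to $l=1$.

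For free weights the answer is different. Suppose that the singular values of $F_j'(x^\dagger)$ are of order $n^{-a_j}$, with $0<a_1\le\dots\le a_l$. Let $\varphi$ be the continuous function on $[0,a_l]$ which is affine between consecutive points of $0,a_1,\dots,a_l$ and satisfies

$$\varphi(0)=0,\qquad \varphi(a_j)=\varphi(a_j/2)+1,\quad 1\le j\le l. \tag{5}$$

For $x^\dagger\ne x^*$ in the interior of $\mathcal D$ and Lipschitz continuous derivatives we prove

$$E(\delta)\ge c\,\delta^{\kappa/(\kappa+1)},\qquad \kappa:=\varphi(a_l). \tag{6}$$

No relation between the singular vectors of the operators is needed. Under the link, source and smallness conditions of Section 3, the order (6) is attained. For two data sets with $q=a_2/a_1$ the exponent is

$$\frac{q+1}{q+2}\quad\text{if }1\le q\le2,\qquad\qquad \frac{4q-2}{5q-2}\quad\text{if }q\ge2 .$$

Under these conditions, a second measurement thus raises the order the more, the more ill-posed it is. It can carry a very large weight, which reduces the bias, because the first data term damps its noise.

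The closest earlier work known to us is that of Holler, Huber and Knoll [9]. They show that separate weights improve Bregman rates when the noise levels or the discrepancy functionals differ. Their source condition, like that of [7], corresponds to the order $\delta^{1/2}$ in our setting. Multiple observations in Hilbert scales on product spaces are treated in [14], and several penalties with one data term in [10, 15]. It is well known that $\delta^{2/3}$ can be exceeded by changing the method, for example by iteration or a stronger penalty [2], by extrapolation [6], or by an operator weight in the data term [1]. In the last case the weight smooths the noise as well, whereas in (1) every $\xi_j$ is arbitrary in its own norm. To our knowledge, neither a rate beyond $\delta^{2/3}$ nor a saturation order has been established for (2) with $l\ge2$ ill-posed equations and a common noise level.

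The outline is as follows. Section 2 gives a lower bound for arbitrary noise vectors, and Section 3 a matching upper bound. Section 4 evaluates these bounds and derives (6). Section 5 treats a posteriori rules for linear problems, including (3). Section 6 presents a nonlinear example.

## 2 Saturation results

We set $u:=x^\dagger-x^*$ and use the following assumptions.

**(A1)** The set $\mathcal D$ is convex and contains a ball around $x^\dagger$, and (2) has a minimizer for all weights and data. The operators $F_j$ are Fréchet differentiable, and $A_j:=F_j'(x^\dagger)$ satisfies $\|F_j'(x)-A_j\|\le L\|x-x^\dagger\|$ for $x\in\mathcal D$.

**(A2)** The operators $A_j$ are compact and of infinite rank. Their singular values $s_{j,1}\ge s_{j,2}\ge\dots>0$ satisfy $s_{j,n}\le D\,s_{j,2n}$ for some constant $D$.

By (A1), the remainders $r_j(z):=F_j(x^\dagger+z)-F_j(x^\dagger)-A_jz$ obey

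$$\|r_j(z)\|\le\tfrac L2\|z\|^2 . \tag{7}$$

We write

$$B_j:=A_j^*A_j,\qquad M_\lambda:=I+\sum_j\lambda_jB_j,\qquad m_\lambda(n):=1+\sum_j\lambda_js_{j,n}^2,\qquad [\lambda]:=1+\sum_j\lambda_j .$$

Inequalities between vectors are componentwise. The letters $c,C$ denote positive constants independent of the noise levels, the data, the weights and the parameter $\varepsilon$ below. The sign $\asymp$ denotes two-sided estimates with such constants.

**Definition 2.1** *A vector $\lambda\ge0$ is called $\varepsilon$-admissible, for $\varepsilon>0$, if*

$$\delta_j\lambda_js_{j,n}\le\varepsilon\,m_\lambda(n)\qquad\text{for all }j\text{ and }n. \tag{8}$$

*We denote by $\sigma(\underline\delta)$ the infimum of all $\varepsilon$ for which some $\varepsilon$-admissible $\lambda$ satisfies $\varepsilon[\lambda]\ge1$.*

For simultaneously diagonal operators with equally ordered singular values, (8) says that each data set contributes a noise error of at most $\varepsilon$. The choice $\lambda=0$ shows $\sigma\le1$. If $\lambda$ is $\varepsilon$-admissible, then so is $t\lambda$ for $0\le t\le1$, and (8) with $n=1$ gives

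$$\delta_j\lambda_j\le C\varepsilon[\lambda]. \tag{9}$$

The first lemma shows that there is a greatest admissible vector. The monotonicity arguments in (i) and (iii) are familiar from the theory of standard interference functions [19].

**Lemma 2.1** *Let (A2) hold.*

(i) *There is a greatest $\varepsilon$-admissible vector $\Lambda=\Lambda(\varepsilon)$. It is positive and nondecreasing in $\varepsilon$. For each $j$ it gives equality in (8) at some $n=n_j$.*

(ii) *We have $[\Lambda]\le C\prod_j\max\{1,\varepsilon/\delta_j\}^2$.*

(iii) *Let $\mu$ be a positive vector. If for each $j$ there is an $n$ with $\delta_j\mu_js_{j,n}\ge\varepsilon m_\mu(n)$, then $\Lambda\le\mu$.*

Proof. We first prove the bound in (ii) for every admissible $\lambda$. Renumber so that $\lambda_1\ge\dots\ge\lambda_l$, and put

$$\bar\lambda_j:=\max\{1,\lambda_j\},\qquad \bar\lambda_{l+1}:=1,\qquad N_j:=\max\{1,\varepsilon/\delta_j\}.$$

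Fix $1\le k\le l$ and let $t(n):=\max_{j\le k}\lambda_js_{j,n}^2$. If $t(1)<\bar\lambda_{k+1}$, then $\bar\lambda_k\le C\bar\lambda_{k+1}$. Otherwise, let $n$ be the last index with $t(n)\ge\bar\lambda_{k+1}$. Since $s_{j,n}\le Ds_{j,n+1}$, we have $t(n)\le D^2\bar\lambda_{k+1}$ and therefore $m_\lambda(n)\le C\bar\lambda_{k+1}$. For the index $j$ attaining $t(n)$, condition (8) gives

$$\sqrt{\lambda_j\bar\lambda_{k+1}}\le\lambda_js_{j,n}\le CN_j\bar\lambda_{k+1}.$$

In both cases some $j\le k$ satisfies $\bar\lambda_j\le CN_j^2\bar\lambda_{k+1}$. We apply this with $k=l$, then with $k=j-1$, and continue until $j=1$. No index occurs twice, so $\bar\lambda_1\le C\prod_jN_j^2$.

Admissibility means $\lambda\le\Phi(\lambda)$ for the monotone map

$$\Phi(\lambda)_j:=\frac{\varepsilon}{\delta_j}\min_n\frac{m_\lambda(n)}{s_{j,n}}>0 .$$

The minimum exists because $s_{j,n}\to0$. Let $\Lambda$ be the componentwise supremum of all admissible vectors. Monotonicity gives $\Lambda\le\Phi(\Lambda)$. Then $\Phi(\Lambda)$ is admissible too, and hence $\Phi(\Lambda)=\Lambda$. This proves (i) and (ii).

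For (iii), suppose that $\theta:=\max_i\Lambda_i/\mu_i>1$, with the maximum attained at $j$. For the corresponding $n$ we get $\delta_j\Lambda_js_{j,n}\ge\theta\varepsilon m_\mu(n)>\varepsilon m_\Lambda(n)$, contrary to (8). ■

In particular,

$$\varepsilon[\Lambda(\varepsilon)]<1\ \text{ for }\varepsilon<\sigma,\qquad \varepsilon[\Lambda(\varepsilon)]\ge1\ \text{ for }\varepsilon>\sigma. \tag{10}$$

In (4) the weights are chosen after the noise, so they might make the $l$ noise contributions cancel. The next lemma constructs one noise vector for which no weights can do this.

**Lemma 2.2** *Let (A2) hold. There is a constant $K=K(l,D)$ with the following property. For all $u$, $\underline\delta$ and $\varepsilon$ there exist $\xi_j$ with $\|\xi_j\|=\delta_j$ such that, whenever $z,h\in\mathcal X$ and $\lambda\ge0$ satisfy*

$$u+M_\lambda z+h=\sum_j\lambda_jA_j^*\xi_j, \tag{11}$$

*we have, with $\Lambda=\Lambda(\varepsilon)$ and $\theta:=\max\{1,\max_j\lambda_j/\Lambda_j\}$,*

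$$\max_j\frac{\lambda_j}{\Lambda_j}\le K\,\frac{\theta\|z\|+\|h\|}{\varepsilon},\qquad\quad \|u\|\le C[\lambda]\,\|z\|+\|h\|. \tag{12}$$

Proof. Take $n_j$ from Lemma 2.1 (i). We choose unit vectors $v_1,\dots,v_l$ successively. The vector $v_j$ lies in the span of the first $3ln_j$ eigenvectors of $B_j$, and it is orthogonal to

- the first $n_j-1$ eigenvectors of every $B_i$,
- the vectors $u$ and $B_ju$,
- the vectors $B_iv_i$ and $B_jv_i$ for all $i<j$.

These are at most $l(n_j-1)+2l<3ln_j$ linear conditions, so $v_j$ exists. With $K:=D^{\lceil\log_2(3l)\rceil}$ we obtain

$$\|A_jv_j\|\ge s_{j,n_j}/K,\qquad \|B_iv_j\|\le s_{i,n_j}^2\ \text{ for all } i,\qquad \langle B_iv_i,v_j\rangle=0\ \text{ for }i\ne j.$$

Set $\xi_j:=\delta_jA_jv_j/\|A_jv_j\|$. Testing (11) with $v_j$ and using $1\le m_\lambda\le\theta m_\Lambda$ and $m_\Lambda\ge 1$ gives

$$\frac{\delta_j\lambda_js_{j,n_j}}{K}\le\langle z,M_\lambda v_j\rangle+\langle h,v_j\rangle\le(\theta\|z\|+\|h\|)\,m_\Lambda(n_j).$$

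Since $m_\Lambda(n_j)=\delta_j\Lambda_js_{j,n_j}/\varepsilon$, this is the first inequality. The second follows by testing (11) with $u$, because $\langle\xi_j,A_ju\rangle=0$ for all $j$. ■

**Theorem 2.1** *Let (A1) and (A2) hold, and let $x^\dagger\ne x^*$. Then for all $\underline\delta$*

$$E(\underline\delta)\ge c\,\sigma(\underline\delta)\qquad\text{and}\qquad \sigma(\underline\delta)\ge c\min_{S\subseteq\{1,\dots,l\}}\Big(\prod_{j\in S}\delta_j\Big)^{2/(2|S|+1)} .$$

*In particular, $E(\delta)\ge c\,\delta^{2l/(2l+1)}$ for $\delta\le1$.*

Proof. Let $\varepsilon>\sigma$ and $S:=\{j:\delta_j<\varepsilon\}$. Then (10) and Lemma 2.1 (ii) give $\prod_{j\in S}\delta_j^2\le C\varepsilon^{2|S|+1}$. This proves the second inequality.

For the first, take $\varepsilon:=\sigma/2$, so that $\varepsilon[\Lambda]<1$, and use the noise of Lemma 2.2. Suppose that $x=x^\dagger+z$ minimizes some $T_\lambda$ and that $\|z\|\le\eta\varepsilon$, with a small constant $\eta\le1$. Then $x$ is an interior point of $\mathcal D$, and the Euler equation is (11) with

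$$h=\sum_j\lambda_j\Big(A_j^*r_j(z)+(F_j'(x)-A_j)^*\big(A_jz+r_j(z)-\xi_j\big)\Big).$$

From (A1), (7), $\lambda\le\theta\Lambda$ and (9) for $\Lambda$ we get

$$\|h\|\le C\|z\|\sum_j\lambda_j(\|z\|+\delta_j)\le C\theta\|z\|\,\varepsilon[\Lambda]\le C\theta\|z\|.$$

The first inequality in (12) now yields $\max_j\lambda_j/\Lambda_j\le C\eta\theta$. If $C\eta\le1/2$, this forces $\theta=1$. The second inequality then gives $\|u\|\le C\eta$, which is false for small $\eta$. Hence $E(\underline\delta)\ge\eta\sigma/2$. ■

For one compact linear operator, saturation requires no condition on the decay of the singular values. For two operators some condition is necessary.

**Proposition 2.1** *Let $\psi(\delta)\to\infty$ as $\delta\to0$. Then there are commuting, compact, injective linear operators $F_j=A_j$, $j=1,2$, on $\ell^2$ and an element $u\ne0$ with $E(\delta)=\mathcal O(\delta\psi(\delta))$.*

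Proof. Choose $1=t_1>t_2>\dots\to0$ such that $\psi(\delta)\ge1/t_k$ for $\delta<t_{k+1}$. With the unit vectors $e_n$, put $A_1e_n:=t_{2n-1}e_n$, $A_2e_n:=t_{2n}e_n$ and $u:=e_1$.

For $t_{k+2}\le\delta<t_{k+1}$, give the weight $1/\delta$ to the operator with the consecutive singular values $t_k,t_{k+2}$, and the weight $0$ to the other one. The bias is at most $\delta/t_2^2$. Every singular value $s$ of the chosen operator satisfies $s/(\delta+s^2)\le1/t_k$, so the noise error is at most $\delta\psi(\delta)$. ■

## 3 Convergence rates

If the operators act on mutually orthogonal subspaces, (2) splits into $l$ classical problems. An upper bound of order $\sigma$ therefore needs a link between the operators. Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\mathcal X$, and let $\mathcal X_s$ be the Hilbert scale with norms $\|v\|_s^2:=\sum_nn^{2s}\langle v,e_n\rangle^2$.

**(A3)** There are $0<a_1\le\dots\le a_l$ such that $\|B_jv\|\asymp\|v\|_{-2a_j}$ for $v\in\mathcal X$.

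**(A4)** We have $\sum_j\lambda_j\|B_jv\|\le C\|M_\lambda v\|$ for all $v\in\mathcal X$ and $\lambda\ge0$.

By the Heinz inequality [2, Proposition 8.21], the min-max principle and duality, (A3) implies

$$\|A_jv\|\asymp\|v\|_{-a_j},\qquad s_{j,n}\asymp n^{-a_j},\qquad \mathcal R(A_j^*)=\mathcal X_{a_j},\qquad \|B_jv\|_{2a_j}\le C\|v\|. \tag{13}$$

In particular, (A2) holds. We compare $M_\lambda$ with the diagonal operator $G_\lambda e_n:=m_\lambda(n)e_n$.

**Lemma 3.1** *Let (A3) and (A4) hold. Then*

(i) *$\|M_\lambda^{-1}v\|\le C\|G_\lambda^{-1}v\|$, and $\|G_\mu^{-1}M_\lambda\|\le C$ for $\lambda\le\mu$,*

(ii) *$\delta_j\lambda_j\|G_\lambda^{-1}A_j^*\|\le C\varepsilon$ if $\lambda$ is $\varepsilon$-admissible,*

(iii) *$\|G_\lambda^{-1}v\|\le C\|v\|_{2a_l}/[\lambda]$.*

Proof. By (A3), (A4) and $\|v\|\le\|M_\lambda v\|$, both $\|G_\lambda v\|$ and $\|M_\lambda v\|$ are equivalent to $\|v\|+\sum_j\lambda_j\|B_jv\|$. Hence $G_\lambda M_\lambda^{-1}$ and $M_\lambda G_\mu^{-1}$ are uniformly bounded, and taking adjoints gives (i). By (13), $\|A_jG_\lambda^{-1}\|\le C\sup_ns_{j,n}/m_\lambda(n)$, which gives (ii). Finally, (iii) follows from $m_\lambda(n)\ge c[\lambda]n^{-2a_l}$. ■

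For $l=1$, the smallness condition in the next theorem is the classical one of [3]. As in [16], the proof compares the minimizer with a solution of the linearized problem.

**Theorem 3.1** *Let (A1), (A3) and (A4) hold. Assume that $u\in\mathcal X_{2a_l}$ and that $u=A_j^*\omega_j$ with $\sqrt l\,L\|\omega_j\|<1$ for every $j$. Then there is a $\gamma\in(0,1)$ such that, if $\lambda$ is $\varepsilon$-admissible and $1/\gamma\le[\lambda]\le\gamma/\varepsilon$, every minimizer $x$ of $T_\lambda$ satisfies*

$$\|x-x^\dagger\|\le C/[\lambda].$$

*An a priori choice of $\lambda$ gives the error $\mathcal O(\sigma(\underline\delta))$. Hence $E(\underline\delta)\asymp\sigma(\underline\delta)$ if $u\neq0$.*

Proof. Put $\hat z:=z_0+z_1$, where

$$z_0:=-M_\lambda^{-1}u,\qquad z_1:=M_\lambda^{-1}\sum_j\lambda_jA_j^*\xi_j .$$

Lemma 3.1 gives $\|z_1\|\le C\varepsilon$ and $\|\hat z\|\le C/[\lambda]\le C\gamma$, with $C$ independent of $\gamma$. Thus $x^\dagger+\hat z\in\mathcal D$ for small $\gamma$. The elements $p_j:=\lambda_j(A_j\hat z-\xi_j)$ satisfy $u+\hat z+\sum_jA_j^*p_j=0$.

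Let $\lambda_k$ be the largest weight and $Q^2:=\sum_j\lambda_j^2\|A_jz_0\|^2$. Then

$$Q^2\le\lambda_k\langle M_\lambda z_0,z_0\rangle=-\lambda_k\langle\omega_k,A_kz_0\rangle\le\|\omega_k\|\,Q .$$

By (9), we also have $\lambda_j\|A_jz_1-\xi_j\|\le C\varepsilon[\lambda]\le C\gamma$. So we can fix $\gamma$ such that

$$L\sum_j\|p_j\|\le L\Big(\sqrt l\,\max_j\|\omega_j\|+C\gamma\Big)=:\beta<1 .$$

Expanding the squares and using the identity for the $p_j$, we find

$$T_\lambda(x^\dagger+z)=T_0+\|z-\hat z\|^2+2\sum_j\langle p_j,r_j(z)\rangle+\sum_j\lambda_j\|A_j(z-\hat z)+r_j(z)\|^2,$$

where $T_0$ does not depend on $z$. For a minimizer $x^\dagger+z$, comparison with $x^\dagger+\hat z$ and (7) give

$$\|z-\hat z\|^2\le\beta\|z\|^2+\beta\|\hat z\|^2+\tfrac{L^2}4[\lambda]\|\hat z\|^4\le\beta\|z\|^2+C\|\hat z\|^2 .$$

Hence $(1-\sqrt\beta)\|z\|\le C\|\hat z\|\le C/[\lambda]$.

If $\varepsilon:=2\sigma\le\gamma^2$, then by (10) some $\lambda=t\Lambda(\varepsilon)$ with $t\le1$ has $[\lambda]=\gamma/\varepsilon$. It gives the error $\mathcal O(\sigma)$. If $2\sigma>\gamma^2$, then $\lambda=0$ gives an error of at most $2\|u\|\le C\sigma$. The lower bound is Theorem 2.1. ■

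We give two situations in which (A4) holds.

**Lemma 3.2** *If the operators $B_j$ commute, then (A4) holds.*

Proof. All terms $\langle B_iv,B_jv\rangle$ are nonnegative, so $\|M_\lambda v\|^2\ge\sum_j\lambda_j^2\|B_jv\|^2$. ■

**Lemma 3.3** *Let $\mathcal X=L^2(\Omega)$ for a closed Riemannian manifold $\Omega$ of dimension $d$, and let $(e_n)$ be the ordered eigenbasis of the Laplacian. If the $B_j$ are injective classical elliptic pseudodifferential operators of orders $-2da_j$, with $0<a_1\le\dots\le a_l$, then (A3) and (A4) hold.*

This case needs no commutativity. The proof is given in Appendix A.

## 4 The saturation exponent

In this section all $\delta_j=\delta\le1$ and $s_{j,n}\asymp n^{-a_j}$, with $0=:a_0<a_1\le\dots\le a_l$.

**Lemma 4.1** *The conditions (5) determine the piecewise affine function $\varphi$ uniquely. It is strictly increasing and concave, $\varphi(a_1)=2$, and*

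$$\kappa=\varphi(a_l)\le2\sum_{j=1}^l\Big(1-\frac{a_{j-1}}{a_j}\Big),$$

*with equality if $a_j\ge2a_{j-1}$ for all $j$.*

Proof. We may assume that the $a_j$ are distinct. Let $g_j$ be the slope on $[a_{j-1},a_j]$. We show by induction that $\varphi$ is determined, strictly increasing and concave on $[0,a_j]$, and that its right derivative at $a_j/2$ is at most $2g_j$. For $j=1$ this holds with $g_1=2/a_1$.

Let $j\ge2$. Given condition (5) for $j-1$, the condition for $j$ says that $2g_j$ is the mean slope over $I:=[a_{j-1}/2,a_j/2]$. Let $w\in[0,1)$ be the fraction of $I$ to the right of $a_{j-1}$, and let $\tilde g$ be the mean slope over the rest of $I$. By induction, $0<\tilde g\le2g_{j-1}$. The condition reads $2g_j=(1-w)\tilde g+wg_j$, so

$$g_j=\frac{1-w}{2-w}\,\tilde g\in(0,g_{j-1}].$$

Thus $\varphi$ is strictly increasing and concave on $[0,a_j]$. Its right derivative at $a_j/2$ is therefore at most its mean slope $2g_j$ over $I$. This completes the induction.

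By (5), the mean slope over $[a_j/2,a_j]$ is $2/a_j$. Hence $g_j\le2/a_j$, with equality if $a_j\ge2a_{j-1}$. Summing $g_j(a_j-a_{j-1})$ proves the last claim. ■

**Lemma 4.2** *Let $\mu(N)$ be the vector with components $N^{\varphi(a_j)}$. Let $0<a\le a_l$, and let $g>0$ be the left derivative of $\varphi$ at $a$. Then*

$$m_{\mu(N)}(n)\ge c\,N^{\varphi(a)}n^{-2a}\qquad\text{for all }N>0\text{ and all }n, \tag{14}$$

$$m_{\mu(N)}(n)\le C\,N^{\varphi(a)}n^{-2a}\qquad\text{for }N\ge1,\ n=\lceil N^{g/2}\rceil. \tag{15}$$

*Moreover, $\mu(N)$ is $C_1N\delta$-admissible for some constant $C_1$, and*

$$\Lambda_j(\varepsilon)\asymp(\varepsilon/\delta)^{\varphi(a_j)}\qquad\text{for }\varepsilon\ge\delta. \tag{16}$$

Proof. We have $m_{\mu(N)}(n)\asymp\sum_{i=0}^lN^{\varphi(a_i)}n^{-2a_i}$. The number $N^{\varphi(a)}n^{-2a}$ is a weighted geometric mean of two consecutive terms of this sum, which gives (14). Concavity gives $\varphi(a_i)-ga_i\le\varphi(a)-ga$ for all $i$, and (15) follows.

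Now take $a=a_j/2$. By (5),

$$\mu_j(N)\,s_{j,n}\asymp N\cdot N^{\varphi(a)}n^{-2a}.$$

So (14) shows that $\mu(N)$ is $C_1N\delta$-admissible, whence $\Lambda(N\delta)\ge\mu(N/C_1)$. Likewise, (15) and Lemma 2.1 (iii) give $\Lambda(N\delta)\le\mu(C_2N)$ for $N\ge1$ and a large constant $C_2$. This proves (16). ■

**Theorem 4.1** *Let (A1) hold, let $s_{j,n}\asymp n^{-a_j}$, and let $x^\dagger\ne x^*$. Then*

$$E(\delta)\ge c\,\delta^{\kappa/(\kappa+1)} .$$

*Under the assumptions of Theorem 3.1, the error $\mathcal O(\delta^{\kappa/(\kappa+1)})$ is attained as $\delta\to0$ by*

$$\lambda_j:=\big(\eta\,\delta^{-1/(\kappa+1)}\big)^{\varphi(a_j)},\qquad 1\le j\le l,$$

*for any sufficiently small fixed $\eta>0$.*

Proof. By (16) and monotonicity, $[\Lambda(\varepsilon)]\asymp\max\{1,\varepsilon/\delta\}^\kappa$. So (10) gives $\sigma\asymp\delta^{\kappa/(\kappa+1)}$, and Theorem 2.1 yields the lower bound.

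The stated weights are $\mu(N)$ with $N=\eta\delta^{-1/(\kappa+1)}$. They are $\varepsilon$-admissible for $\varepsilon=C_1N\delta$. For small $\delta$ we have $[\lambda]\asymp N^\kappa$ and $\varepsilon[\lambda]\le C\eta^{\kappa+1}$, so Theorem 3.1 applies. ■

Since $\varphi$ is strictly increasing, $\kappa>2$ holds exactly if $a_l>a_1$. For $l=2$ and $q=a_2/a_1$, (5) gives $\kappa=1+q$ if $q\le2$ and $\kappa=4-2/q$ if $q\ge2$. For $a_j=q^j$ with $q\ge2$ we get

$$\kappa=2+2(l-1)(1-1/q)\to2l\qquad\text{as }q\to\infty .$$

The linear operators $A_je_n=n^{-a_j}e_n$ satisfy (A1)–(A4) with $L=0$. Hence the exponent $2l/(2l+1)$ in Theorem 2.1 cannot be replaced by a smaller one. It is also the saturation exponent of the $l$ times iterated Tikhonov method, although (2) is a single minimization.

## 5 A posteriori parameter choice

In this section the operators $F_j=A_j$ are linear and $\mathcal D=\mathcal X$. The minimizer $x_\lambda^\delta$ of (2) is then unique, and $z=x_\lambda^\delta-x^\dagger$ solves (11) with $h=0$.

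We first show that it suffices to search along the curve $\varepsilon\mapsto\Lambda(\varepsilon)$, which does not depend on $x^\dagger$. The function $b(\varepsilon):=\|G_{\Lambda(\varepsilon)}^{-1}u\|$ is nonincreasing and bounded by $\|u\|$. Under (A3) and (A4), Lemma 3.1 provides a constant $C_0$, depending only on the operators, with

$$\|x^\delta_{\Lambda(\varepsilon)}-x^\dagger\|\le C_0\big(\varepsilon+b(\varepsilon)\big). \tag{17}$$

We apply Lepskii's balancing principle [12, 13] along this curve.

**Algorithm 1**

1. Set $\varepsilon_k:=2^k\min_j\delta_j$ and $x_k:=x^\delta_{\Lambda(\varepsilon_k)}$ for $k\ge0$.
2. Find the smallest $\hat k$ with $\|x_{\hat k}-x_i\|\le4C_0\varepsilon_i$ for all $i>\hat k$.
3. Return $x_{\hat k}$.

If a bound $\|u\|\le R$ is known, the grid may end at the first $\varepsilon_k\ge R$. The following proof is unaffected.

**Theorem 5.1** *Let the operators be linear and satisfy (A3) and (A4). Then for all $x^\dagger$, all $\underline\delta$ and all data (1),*

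$$\|x_{\hat k}-x^\dagger\|\le C\Big(E(\underline\delta)+\min_j\delta_j\Big),$$

*where $C$ depends only on the operators.*

Proof. Let $\varepsilon>2KE(\underline\delta)$ and take the noise of Lemma 2.2. By (4), some $\lambda$ gives an error $\|z\|\le\varepsilon/(2K)$. Then (12) forces $\theta=1$, that is, $\lambda\le\Lambda(\varepsilon)$. We apply $G_{\Lambda(\varepsilon)}^{-1}$ to (11) and use Lemma 3.1 (i) and (ii). With a constant $C_3\ge1$ this gives

$$b(\varepsilon)\le C_3\,\varepsilon\qquad\text{for all }\varepsilon>2KE(\underline\delta). \tag{18}$$

By monotonicity, $b(\varepsilon)\le\varepsilon$ for $\varepsilon>2KC_3E(\underline\delta)$. So the first index $k$ with $b(\varepsilon_k)\le\varepsilon_k$ satisfies

$$\varepsilon_k\le\max\Big\{\min_j\delta_j,\ 4KC_3E(\underline\delta)\Big\}.$$

Now let the data be arbitrary. By (17), $\|x_i-x^\dagger\|\le2C_0\varepsilon_i$ for $i\ge k$. Hence $\hat k\le k$ and $\|x_{\hat k}-x^\dagger\|\le6C_0\varepsilon_k$. ■

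The function $\varphi$ also describes the rates below saturation.

**Corollary 5.1** *In the setting of Theorem 5.1, let all $\delta_j=\delta$. For $0<p\le2a_l$ put*

$$\rho:=\frac{\varphi(p/2)}{\varphi(p/2)+1}.$$

*If $u\in\mathcal X_p$, then Algorithm 1 has the error $\mathcal O(\delta^\rho)$. Conversely, $E(\delta)=\mathcal O(\delta^\rho)$ implies $u\in\mathcal X_{p'}$ for all $p'<p$. Moreover, $E(\delta)=\mathcal O(\delta^{\kappa/(\kappa+1)})$ holds if and only if $u\in\mathcal X_{2a_l}$.*

Proof. By (16), $b(N\delta)\asymp\|G_{\mu(N)}^{-1}u\|$ for $N\ge1$. By (14), this is at most $CN^{-\varphi(p/2)}\|u\|_p$. Taking $N=\delta^{\rho-1}$ in (17) gives $E(\delta)=\mathcal O(\delta^\rho)$, and Theorem 5.1 applies.

Conversely, let $E(\delta)=\mathcal O(\delta^\rho)$. Then (18) with $\varepsilon=C\delta^\rho$ yields

$$\|G_{\mu(N)}^{-1}u\|\le CN^{-\varphi(p/2)}\qquad\text{for all large }N.$$

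Since $m_{\mu(N)}(n)$ is nonincreasing in $n$, (15) gives $\sum_{k\ge n}\langle u,e_k\rangle^2\le Cn^{-2p}$ for large $n$. Hence $u\in\mathcal X_{p'}$ for $p'<p$. For $p=2a_l$ we have $\lim_{N\to\infty}N^{-\kappa}m_{\mu(N)}(n)\asymp n^{-2a_l}$, and Fatou's lemma gives $u\in\mathcal X_{2a_l}$. ■

For $l=1$ the discrepancy principle saturates at $\delta^{1/2}$, see [5], and [11] for nonlinear problems. Further constraints in (3) do not move this order.

**Theorem 5.2** *Let the operators be linear and satisfy (A3), and let $x^\dagger\ne x^*$. For every common noise level $\delta\le1$ there are data (1) for which the solution $x^\delta$ of (3) satisfies $\|x^\delta-x^\dagger\|\ge c\,\delta^{1/2}$.*

Proof. Let $n_1,\dots,n_l$ be positive integers, to be fixed below. As in Lemma 2.2, choose unit vectors $v_j\in\operatorname{span}\{e_n:n_j\le n\le n_j+2l\}$ with $\langle u,v_j\rangle=0$ and $\langle B_iv_i,v_j\rangle=0$ for $i\ne j$. Put $\xi_j:=\frac\delta2A_jv_j/\|A_jv_j\|$.

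Then $x^\dagger$ is strictly feasible in (3), so Lagrange multipliers $\lambda\ge0$ exist, and $z:=x^\delta-x^\dagger$ solves (11) with $h=0$. Testing with $v_j$ gives

$$\delta\lambda_jn_j^{-a_j}\le C\Big(\|z\|+\sum_i\lambda_i|\langle z,B_iv_j\rangle|\Big). \tag{19}$$

We have $\|B_iv_j\|\le Cn_j^{-2a_i}$ and $\|B_iv_j\|_{2a_i}\le C$. Interpolation yields $\|B_iv_j\|_{a_1}\le Cn_j^{a_1-2a_i}$. The first constraint in (3) gives $\|z\|_{-a_1}\le C\delta$. Therefore

$$|\langle z,B_iv_j\rangle|\le Cn_j^{-2a_i}\min\{\|z\|,\ \delta n_j^{a_1}\}. \tag{20}$$

The constants so far do not depend on $n_1,\dots,n_l$.

Let $k$ be the last index with $a_k=a_1$, and set $S_j:=\|z\|/\delta+\sum_{i\le j}\lambda_i$. For $j>k$, (19) and the second bound in (20) give

$$S_j\le C_4n_j^{a_j}S_{j-1}+C_4n_j^{a_1-a_j}S_l .$$

Put $K_l:=1$. For $j=l,l-1,\dots,k+1$, choose $n_j$ with $K_jC_4n_j^{a_1-a_j}\le1/2$ and set $K_{j-1}:=2K_jC_4n_j^{a_j}$. These numbers do not depend on $\delta$. Downward induction gives $S_l\le K_jS_j$ for $k\le j\le l$.

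For $j\le k$ choose $n_j:=\lceil\delta^{-1/(2a_1)}\rceil$. Then (19) and the first bound in (20) give $\lambda_j\le C\delta^{-3/2}\|z\|(1+\delta S_l)$. Consequently,

$$\delta S_l\le K_k\,\delta S_k\le C\delta^{-1/2}\|z\|\,(1+\delta S_l).$$

Finally, $u=-z+\sum_j\lambda_jA_j^*(\xi_j-A_jz)$ and the constraints imply $\|u\|\le C\delta S_l$. Thus $\delta S_l/(1+\delta S_l)\ge c$, and the assertion follows. ■

## 6 An example

We identify the coefficient $x\in L^2(\Omega)$ in

$$-\Delta w+xw=f$$

on the flat torus $\Omega$ of dimension $d\le3$. This is a periodic version of a model problem from [3]. Let $f$ and $x^\dagger$ be smooth and positive, and let $\mathcal D$ be a small closed ball around $x^\dagger$ in $L^2(\Omega)$. The state is observed in two norms with the same noise level:

$$F_1(x):=w\in H^1(\Omega),\qquad F_2(x):=w\in L^2(\Omega).$$

The space $H^1$ embeds compactly into $L^4$, and the equation is uniformly coercive on $\mathcal D$. Hence the $F_j$ are weakly continuous and have Lipschitz continuous derivatives, so (A1) holds.

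The exact state $w^\dagger$ is smooth, and it is positive by the maximum principle. With $P:=-\Delta+x^\dagger$ we have $A_jv=-P^{-1}(w^\dagger v)$, and therefore

$$B_1=w^\dagger P^{-1}(I-\Delta)P^{-1}w^\dagger,\qquad B_2=w^\dagger P^{-2}w^\dagger .$$

These operators are injective and elliptic of orders $-2$ and $-4$. In general they do not commute. Lemma 3.3 applies with $a_1=1/d$ and $a_2=2/d$, so $\kappa=3$.

Let $x^\dagger-x^*\ne0$ belong to $H^4(\Omega)$ and be sufficiently small in $H^2(\Omega)$. Then Theorem 4.1 gives

$$E(\delta)\asymp\delta^{3/4},\qquad\text{attained by}\qquad\lambda_1=\eta^2\delta^{-1/2},\quad\lambda_2=\eta^3\delta^{-3/4}.$$

Either observation alone, or both with weights in any fixed ratio, leads to a worst case error of at least $c\,\delta^{2/3}$. This follows from Theorem 2.1 with $l=1$, applied in the last case to the stacked operator.

## 7 Conclusions

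Under the assumptions of Theorem 3.1 and for a common noise level, free weights improve the saturation order exactly if the degrees of ill-posedness are not all equal. The improvement is given by the recursion (5), and this confirms the expectation expressed in [7] in a quantitative form. It concerns the method (2) and not the information in the data: other methods, such as iterated Tikhonov regularization, exceed $\delta^{2/3}$ with one data set.

For linear problems satisfying (A3) and (A4), the gain is lost by the discrepancy principle (3) and retained by balancing along the curve $\Lambda(\varepsilon)$. We have not treated a posteriori rules for nonlinear problems, exponentially decaying singular values, or non-quadratic penalties.

## A Proof of Lemma 3.3

We use standard facts on pseudodifferential operators, see [18, Chapters 7 and 8]. By Weyl's law, $\mathcal X_s=H^{sd}(\Omega)$ with equivalent norms. Each $B_j$ is elliptic, self-adjoint and injective. It is therefore an isomorphism from $\mathcal X_{-2a_j}$ onto $\mathcal X$, which is (A3).

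Put $B_0:=I$, $\lambda_0:=1$ and $s:=2a_l+1$. All $B_j$ are nonnegative and elliptic, so all products $B_iB_j$ have positive principal symbols. Gårding's inequality states that an operator $H$ with positive principal symbol satisfies $\langle Hv,v\rangle\ge-C\|v\|_{-s}^2$, for any fixed $s$. Applied to the mixed terms, it gives

$$\|M_\lambda v\|^2\ge\sum_{j=0}^l\lambda_j^2\|B_jv\|^2-C[\lambda]^2\|v\|_{-s}^2 . \tag{21}$$

Suppose that (A4) fails. Then there are $\lambda^k$ and $v_k$ with

$$\sum_{j=0}^l(\lambda_j^k)^2\|B_jv_k\|^2=1,\qquad M_{\lambda^k}v_k\to0 .$$

Set $w_k:=[\lambda^k]v_k$ and $\theta_j^k:=\lambda_j^k/[\lambda^k]$. For each $k$, some $\theta_j^k$ with $0\le j\le l$ is at least $1/(l+1)$. Hence $(w_k)$ is bounded in $\mathcal X_{-2a_l}$. Along a subsequence, $w_k\to w$ in $\mathcal X_{-s}$ and $\theta_j^k\to\theta_j$, with $\sum_{j=0}^l\theta_j=1$. By (21), $w\ne0$.

Passing to the limit in $M_{\lambda^k}v_k=\sum_{j=0}^l\theta_j^kB_jw_k$ gives $\sum_{j=0}^l\theta_jB_jw=0$. This operator is elliptic, because its terms of highest order have positive principal symbols. So $w$ is smooth and $\sum_{j=0}^l\theta_j\langle B_jw,w\rangle=0$. The $B_j$ are nonnegative and injective, hence $w=0$. This is a contradiction. ■

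## References

[1] Bianchi, D.; Buccini, A.; Donatelli, M.; Serra-Capizzano, S.: *Iterated fractional Tikhonov regularization.* Inverse Problems 31, 055005 (2015).

[2] Engl, H.W.; Hanke, M.; Neubauer, A.: *Regularization of Inverse Problems.* Kluwer, Dordrecht (1996).

[3] Engl, H.W.; Kunisch, K.; Neubauer, A.: *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems.* Inverse Problems 5, 523–540 (1989).

[4] Groetsch, C.W.: *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind.* Pitman, Boston (1984).

[5] Groetsch, C.W.: *Comments on Morozov's discrepancy principle.* In: Hämmerlin, G.; Hoffmann, K.-H. (eds.): *Improperly Posed Problems and Their Numerical Treatment.* Birkhäuser, Basel (1983).

[6] Hämarik, U.; Palm, R.; Raus, T.: *Extrapolation of Tikhonov regularization method.* Math. Model. Anal. 15, 55–68 (2010).

[7] Hein, T.: *Multi-parameter regularization – convergence and convergence rates results.* Preprint (2007).

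[8] Hofmann, B.: *Regularization for Applied Inverse and Ill-Posed Problems.* Teubner, Leipzig (1986).

[9] Holler, M.; Huber, R.; Knoll, F.: *Coupled regularization with multiple data discrepancies.* Inverse Problems 34, 084003 (2018).

[10] Ito, K.; Jin, B.; Takeuchi, T.: *Multi-parameter Tikhonov regularization.* arXiv:1102.1173 (2011).

[11] Jin, Q.: *On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces.* arXiv:2405.08269 (2024).

[12] Lepskii, O.V.: *On a problem of adaptive estimation in Gaussian white noise.* Theory Probab. Appl. 35, 454–466 (1990).

[13] Mathé, P.: *The Lepskii principle revisited.* Inverse Problems 22, L11–L15 (2006).

[14] Mazzieri, G.L.; Spies, R.D.: *Regularization methods for ill-posed problems in multiple Hilbert scales.* arXiv:1111.3037 (2011).

[15] Naumova, V.; Pereverzyev, S.V.: *Multi-penalty regularization with a component-wise penalization.* RICAM Report 2013-03 (2013).

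[16] Neubauer, A.: *Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation.* Inverse Problems 5, 541–557 (1989).

[17] Neubauer, A.: *On converse and saturation results for Tikhonov regularization of linear ill-posed problems.* SIAM J. Numer. Anal. 34, 517–527 (1997).

[18] Taylor, M.E.: *Partial Differential Equations II.* Springer, New York (1996).

[19] Yates, R.D.: *A framework for uplink power control in cellular radio systems.* IEEE J. Sel. Areas Commun. 13, 1341–1347 (1995).
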